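\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle_k}

\title{A short proof of microscopic universality at the origin\\
for chiral unitary and even unitary ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Akemann, Damgaard, Magnea and
Nishigaki on the Bessel asymptotics of the orthogonal polynomials of chiral
unitary and even unitary ensembles. One integration by parts in Heine's
formula turns the ratio of consecutive Taylor coefficients into a macroscopic
average, and the law of large numbers then yields the Bessel series. The
potential, as a function of the squared eigenvalue, need only be $C^1$ and
grow faster than the logarithm. The scale of the limit is a Banks--Casher
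integral. For potentials given by a power series we recover the original
formula for this scale when the spectrum is one interval containing the
origin; without such a condition that formula can fail. The universal
correlation kernels follow whenever the scale is non-zero.
\end{abstract}

\section{Introduction}

In a gauge theory with massless quarks the non-zero eigenvalues of the Dirac
operator come in pairs $\pm z$. If $\rho$ is their density, the chiral
condensate is proportional to the Banks--Casher integral \cite{BC}
\begin{equation}
\lim_{m\downarrow0}\int_{-\infty}^{\infty}\frac{2m\,\rho(z)}{z^2+m^2}\,\dd z
=2\pi\rho(0).
\label{BC}
\end{equation}
Leutwyler and Smilga \cite{LS} found that this one number also fixes averages
of symmetric functions of the $1/z^2$. Shuryak, Verbaarschot and Zahed
\cite{SVZ} reproduced their sum rules in a Gaussian matrix model, and
conjectured that the spectrum near $z=0$ is universal on the scale of the
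level spacing. In particular it should not change when the Gaussian is
replaced by another potential $V$.

Akemann, Damgaard, Magnea and Nishigaki \cite{ADMN}, extending
ref.~\cite{Nis}, derived this independence of $V$ from two theorems, which say
that the orthogonal polynomials of the model become Bessel functions near the
origin. Their argument, like the later one of Kanzieper and Freilikher
\cite{KF}, takes for granted that the recursion coefficients have a regular
large-$N$ behavior (see the discussion in ref.~\cite{KV}). Proofs free of this
assumption use considerably more machinery. Kuijlaars and Vanlessen
\cite{KV,Van} apply steepest descent to a Riemann--Hilbert problem. For weights
independent of $N$ there are methods based on Christoffel functions and on de
Branges spaces \cite{Lub,ELW}. For general Dyson index there are operator
limits \cite{RW}, and recent uniqueness theorems for the full hierarchy of
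microscopic loop equations \cite{BH,Ria}. Ref.~\cite{Ria} also reports
hard-edge results by Alt, Bourgade and Pain and by Bourgade and Riabov.

The purpose of this paper is to show that the theorems of ref.~\cite{ADMN}
need no microscopic analysis. Write the polynomial of degree $n$ for the weight
$\lambda^\alpha\e^{-NV(\lambda)}$ as $P_n(x/N^2)=\sum_k a_k(-x)^k$. For
polynomial $V$, one integration by parts gives the exact relation
\begin{equation}
\frac{a_{k+1}}{a_k}=\frac{n-k}{N}\,
\frac{\langle V'(\lambda_{k+1})\rangle_k}{(k+1)(\alpha+k+1)} ,
\label{idea}
\end{equation}
where $\langle\,\cdot\,\rangle_k$ is an average in a gas of $n$ eigenvalues, of
which $k$ carry a slightly different weight from the rest. By the law of large
numbers, the limit of this average does not depend on $k$. Then (\ref{idea}) is
the ratio of consecutive terms of the Bessel series. The whole proof, that of
the law of large numbers included, is written out below. It uses no
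asymptotics of recursion coefficients, no differential equation and no
regularity of the spectral density.

The integration by parts is the one by which Aomoto \cite{Aom} evaluated
Selberg's integral. The closest earlier work is that of Verbaarschot
\cite{Ver}, who used it to derive the Leutwyler--Smilga sum rules in the
Gaussian model. There $V'$ is constant, and (\ref{idea}) is equivalent to his
eq.~(20). Our contribution is the observation that for general $V$ the
recursion still closes in the limit, together with a short argument that
normalizes the correlation kernel.

Section 2 proves the theorem for the half-line and deduces the Bessel kernel.
Section 3 obtains the corresponding results on the whole line by a change of
variable. Section 4 discusses the reach of the method.

\section{Chiral unitary ensembles}

The chiral unitary ensemble with $N_f$ flavors and topological charge $Q$ is an
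integral over complex $(N+|Q|)\times N$ matrices,
\begin{equation}
Z=\int\dd W\,{\det}^{N_f}(W^\dagger W)\,\e^{-N{\rm tr}\,V(W^\dagger W)}
\propto\int_0^\infty\Delta(\lambda)^2\prod_{i=1}^N
\lambda_i^\alpha\,\e^{-NV(\lambda_i)}\,\dd\lambda_i ,
\label{Z}
\end{equation}
with $\alpha=N_f+|Q|$ and $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.
We allow any real $\alpha>-1$ and any real potential such that
\begin{equation}
V\in C^1[0,\infty),\qquad
\lim_{\lambda\to\infty}V(\lambda)/\log\lambda=\infty .
\label{V}
\end{equation}
This includes every polynomial for which the moments of the weight are finite.
For real $N>0$ define polynomials $P_n^{(\alpha)}$ of degree $n$ by
\begin{equation}
\int_0^\infty P^{(\alpha)}_n(\lambda)P^{(\alpha)}_{n'}(\lambda)\,
\lambda^\alpha\e^{-NV(\lambda)}\,\dd\lambda=h_n^{(\alpha)}\delta_{nn'},
\qquad P_n^{(\alpha)}(0)=1 .
\end{equation}
Their zeros lie in $(0,\infty)$, so this normalization is always possible.

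The macroscopic spectrum at $n/N\to t>0$ is described by the functional
\begin{equation}
I(\nu)=\iint f\,\dd\nu\,\dd\nu,\qquad
f(\lambda,\lambda')=\frac{V(\lambda)+V(\lambda')}{2t}-\log|\lambda-\lambda'| ,
\end{equation}
on probability measures on $[0,\infty)$. We call
$-\iint\log|\lambda-\lambda'|\,\dd\nu\,\dd\nu$ the energy of $\nu$, and quote
three textbook facts \cite[Thm.~I.1.3, Lemma~I.1.8, Thm.~I.3.3]{ST}.
\begin{enumerate}
\item[(F1)] $I$ has a unique minimizer $\mu=\mu_t$, the equilibrium measure. It
has compact support and finite energy, hence no atoms.
\item[(F2)] The difference of two compactly supported positive measures of
equal mass and finite energy has energy $\ge0$, with equality only if they
coincide.
\item[(F3)] A compactly supported probability measure $\nu$ of finite energy
equals $\mu$ if and only if
$V(\lambda)-2t\int\log|\lambda-\lambda'|\,\dd\nu(\lambda')$ equals a constant on
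the support of $\nu$ and is at least that constant on $[0,\infty)$, apart from
a set of zero capacity. (Such a set is null for every measure of finite
energy.)
\end{enumerate}
In analogy with (\ref{BC}) we put
\begin{equation}
u(t)=\lim_{m\downarrow0}\;2tm\int\frac{\dd\mu_t(\lambda)}{\lambda+m^2} .
\label{u}
\end{equation}
Finally, with $(a)_k=a(a+1)\cdots(a+k-1)$, let
\begin{equation}
F_\alpha(z)=\sum_{k\ge0}\frac{(-z)^k}{k!\,(\alpha+1)_k},
\qquad\mbox{so that}\qquad
F_\alpha(z^2/4)=\Gamma(\alpha+1)\frac{J_\alpha(z)}{(z/2)^\alpha} .
\end{equation}
The last expression is always read as this entire function, equal to $1$ at
$z=0$.

\subsection{Asymptotics of orthogonal polynomials}

\begin{quote}
{\bf Theorem 1}: {\it Let $V$ satisfy (\ref{V}), and let $\alpha>-1$ and $t>0$.

{\rm(a)} The limit (\ref{u}) exists, and $u(t)^2=4t\int V'\dd\mu_t$. As
$N\to\infty$ with $n/N\to t$,
\begin{equation}
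P_n^{(\alpha)}\Big(\frac{x}{N^2}\Big)\longrightarrow
\Gamma(\alpha+1)\,\frac{J_\alpha(u(t)\sqrt x)}{(u(t)\sqrt x/2)^\alpha}
\label{T1}
\end{equation}
uniformly for $x$ in compact subsets of $\mathbb C$.

{\rm(b)} Let $V(\lambda)=\sum_{k\ge1}g_k\lambda^k/k$ be a polynomial or an
everywhere convergent series, and put
$T(s)=\sum_k\frac{g_k}{2}\binom{2k}{k}s^k$. Suppose that either
\begin{enumerate}
\item[{\rm(i)}] for each $t'\in[0,t]$ the equation $T(s)=t'$ has exactly one root
$s=r(t')\ge0$, and $r=r(t)$; or
\item[{\rm(ii)}] the support of $\mu_t$ is an interval $[0,4r]$.
\end{enumerate}
Then $T(r)=t$ and
\begin{equation}
u(t)=\int_0^r\frac{\dd T(s)}{\sqrt s}=\int_0^t\frac{\dd t'}{\sqrt{r(t')}} ,
\label{uADMN}
\end{equation}
where in case {\rm(ii)} the last integral is taken along the curve $t'=T(s)$,
$r(t')=s$, $0\le s\le r$.}
\end{quote}

For integer $\alpha$, eqs.~(\ref{T1}) and (\ref{uADMN}) are Theorem 1 of
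ref.~\cite{ADMN}. Condition (i) says that the recipe given there for $u(t)$ is
unambiguous. Condition (ii) is the one-interval situation in which the theorem
is applied there. The hypothesis printed there, that $P_n^{(\alpha)}(0)=1$ can
be imposed, always holds, and it does not suffice for (\ref{uADMN}). For
example, if $V=\lambda^2/2-\lambda$ and $t<1/4$, then $\mu_t$ is the semicircle
law on $[1-2\sqrt t,1+2\sqrt t]$. Hence $u(t)=0$, which neither root of
$3s^2-s=t'$ reproduces. Part (a) covers such potentials as well.

Steps 1 to 3 below prove part (a). Step 4 proves part (b), which is a statement
about $\mu$ alone.

\medskip\noindent
{\it Step 1: an exact identity.}
For $0\le k\le n$ let
\begin{equation}
D_k=\int_0^\infty\lambda_{k+1}\cdots\lambda_n\;\Delta(\lambda)^2
\prod_{i=1}^n\lambda_i^\alpha\,\e^{-NV(\lambda_i)}\,\dd\lambda_i ,
\label{Dk}
\end{equation}
and let $\langle\,\cdot\,\rangle_k$ be the normalized average with this positive
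integrand as weight. Heine's formula \cite[\S2.2]{Sze} states that
$P_n^{(\alpha)}(z)$ is proportional to
$\langle\prod_i(\lambda_i-z)\rangle_n$. Expanding the product gives
\begin{equation}
P_n^{(\alpha)}\Big(\frac x{N^2}\Big)=\sum_{k=0}^na_k(-x)^k,\qquad
a_k=\binom nk\frac{D_k}{N^{2k}D_0} .
\label{ak}
\end{equation}

Fix $k<n$ and write $l=k+1$, so that $D_{k+1}/D_k=\langle1/\lambda_l\rangle_k$.
Let $\phi\in C^1[0,\infty)$ vanish for large $\lambda$. Its divided difference
$\phi[\lambda,\lambda']=(\phi(\lambda)-\phi(\lambda'))/(\lambda-\lambda')$, with
$\phi[\lambda,\lambda]=\phi'(\lambda)$, is continuous and tends to zero at
infinity. Multiply the integrand of (\ref{Dk}) by $\phi(\lambda_l)$,
differentiate in $\lambda_l$, and integrate. The factor $\lambda_l^{\alpha+1}$
removes the boundary term at $0$, so
\begin{equation}
0=\av{\phi'(\lambda_l)+(\alpha+1)\frac{\phi(\lambda_l)}{\lambda_l}
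-N\phi(\lambda_l)V'(\lambda_l)
+\sum_{j\ne l}\frac{2\phi(\lambda_l)}{\lambda_l-\lambda_j}} .
\end{equation}
Every term converges absolutely, since $\Delta^2$ cancels the poles. For $j>l$
the weight is symmetric under $\lambda_l\leftrightarrow\lambda_j$, and the $j$th
term of the sum equals $\langle\phi[\lambda_l,\lambda_j]\rangle_k$. For each of
the $k$ indices $j<l$ it is the weight divided by $\lambda_l$ that is symmetric.
Using this symmetry twice, we find that the $j$th term equals
\[
\av{\frac1{\lambda_l}\,
\frac{\lambda_l\phi(\lambda_l)-\lambda_j\phi(\lambda_j)}{\lambda_l-\lambda_j}}
=\av{\phi[\lambda_l,\lambda_j]+\frac{\phi(\lambda_j)}{\lambda_l}}
=\av{\phi[\lambda_l,\lambda_j]+\frac{\phi(\lambda_l)}{\lambda_l}} .
\]
Therefore
\begin{equation}
(\alpha+k+1)\av{\frac{\phi(\lambda_l)}{\lambda_l}}
=\av{N\phi(\lambda_l)V'(\lambda_l)-\sum_{j=1}^n\phi[\lambda_l,\lambda_j]} .
\label{key}
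\end{equation}
For polynomial $V$ the same computation allows $\phi\equiv1$, which gives
(\ref{idea}).

\medskip\noindent
{\it Step 2: the law of large numbers.}
We claim that for fixed $k$ the empirical measure
$L=\frac1n\sum_i\delta_{\lambda_i}$ converges weakly to $\mu$, in probability
under $\langle\,\cdot\,\rangle_k$. The standard argument \cite{BG,Joh} applies,
and we include it for completeness. The integrand of (\ref{Dk}) is
\[
\exp\Big(-\sum_{i\ne j}f_n(\lambda_i,\lambda_j)\Big)\prod_iw_i(\lambda_i),
\]
where $f_n$ is $f$ with $t$ replaced by $(n-1)/(N-1)$, and each $w_i$ is one of
the two integrable functions $\lambda^\alpha\e^{-V}$ and
$\lambda^{\alpha+1}\e^{-V}$.

Let $\nu$ be the average of the translates of $\mu$ by amounts in $[0,\delta]$.
It has compact support and a bounded density, so Jensen's inequality with
respect to $\nu^{\otimes n}$ gives $\log D_k\ge-n^2I(\nu)-o(n^2)$. By (F2), the
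mutual energy of two translates of $\mu$ is at most the energy of $\mu$. Hence
$I(\nu)\to I(\mu)$ as $\delta\to0$, and
\begin{equation}
\log D_k\ge-n^2I(\mu)-o(n^2).
\label{lower}
\end{equation}

Now work in the compact space of probability measures on $[0,\infty]$. By
(\ref{V}), $\min(f,M)$ is continuous on $[0,\infty]^2$ and is the uniform limit
of $\min(f_n,M)$. The functionals $I_M(\nu)=\iint\min(f,M)\,\dd\nu\,\dd\nu$ are
thus continuous. As $M\to\infty$ they increase to $I$, which is infinite if
$\nu$ charges $\infty$. Let ${\cal C}$ be a closed set not containing $\mu$. By
(F1) and compactness, there are $M$ and $\epsilon>0$ with
$I_M\ge I(\mu)+2\epsilon$ on ${\cal C}$. For $L\in{\cal C}$ and $n$ large,
\[
\sum_{i\ne j}f_n(\lambda_i,\lambda_j)\ge
n^2\iint\min(f_n,M)\,\dd L\,\dd L-nM\ge n^2(I(\mu)+\epsilon).
\]
These configurations contribute at most $\e^{-n^2(I(\mu)+\epsilon)+O(n)}$ to
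$D_k$. By (\ref{lower}) this is $o(D_k)$, which proves the claim.

\medskip\noindent
{\it Step 3: the Bessel series.}
Since $(\phi(\lambda)-\phi(0))/\lambda$ is bounded, the average on the left of
(\ref{key}) is $\phi(0)D_{k+1}/D_k+O(1)$. The quantity averaged on the right is
uniformly $O(N)$, and its average is the same for every index $l>k$. We may
therefore replace it by its mean over $l=1,\dots,n$, with an error $O(1)$. This
mean is $N\int\phi V'\dd L-n\iint\phi[\lambda,\lambda']\,\dd L\,\dd L$.
Multiplying by $n/N^2$ and using Step 2, we obtain
\begin{equation}
\phi(0)\,(\alpha+k+1)\,\frac{n\,D_{k+1}}{N^2D_k}\longrightarrow
t\int\phi V'\dd\mu-t^2\iint\phi[\lambda,\lambda']\,\dd\mu\,\dd\mu .
\label{limit}
\end{equation}
Choose $b$ with ${\rm supp}\,\mu\subset[0,b)$, and take $\phi=1$ on $[0,b]$. The
right side becomes $c=t\int V'\dd\mu$, whatever the value of $k$. By
(\ref{ak}),
\begin{equation}
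\frac{a_{k+1}}{a_k}\to\frac{c}{(k+1)(\alpha+k+1)},\qquad\mbox{hence}\qquad
a_k\to\frac{c^k}{k!\,(\alpha+1)_k} .
\end{equation}
The number $a_k$ is the $k$th elementary symmetric function of the reciprocal
zeros of (\ref{ak}). These are positive, so $0\le a_k\le a_1^k/k!$. By dominated
convergence, $P_n^{(\alpha)}(x/N^2)\to F_\alpha(cx)$ uniformly on compact sets.

To identify $c$, take $\phi=m^2/(\lambda+m^2)$ on $[0,b]$ instead. The left side
of (\ref{limit}) is unchanged, so
\[
c=t\int\frac{m^2\,V'(\lambda)}{\lambda+m^2}\,\dd\mu(\lambda)
+\Big(tm\int\frac{\dd\mu(\lambda)}{\lambda+m^2}\Big)^2 .
\]
As $m\to0$ the first term vanishes, because $\mu$ has no atom at $0$. Thus the
limit (\ref{u}) exists and $c=u(t)^2/4$. This proves part (a).

\medskip\noindent
{\it Step 4: the scale in terms of the couplings.}
We use the familiar representation of the spectral density as a superposition
of arcsine laws \cite{BIZ,KVA}, and verify it directly. Let
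$\dd\omega_s=\dd\lambda/(\pi\sqrt{\lambda(4s-\lambda)})$ on $[0,4s]$. Put
$\kappa(\lambda,q)=q^{-1}(1-4q/\lambda)^{-1/2}$ for $0<q<\lambda/4$, and
$\kappa=0$ otherwise. Then for $\lambda\ge0$
\begin{equation}
\int\log|\lambda-\lambda'|\,\dd\omega_s(\lambda')
=\log s+\int_s^\infty\kappa(\lambda,q)\,\dd q,
\qquad
V(\lambda)=2\int_0^\infty T(q)\,\kappa(\lambda,q)\,\dd q .
\label{abel}
\end{equation}
The first formula is the usual logarithmic potential of the arcsine law. The
second follows term by term from the beta integral
$B(k,\frac12)=4^k/\big(k\binom{2k}k\big)$.\footnote{In case (i) the growth
condition in (\ref{V}) follows from finiteness of the moments, the hypothesis of
ref.~\cite{ADMN}, even for an infinite series. Indeed, $T\ge0$ in that case, so
(\ref{abel}) gives $V(4s)\ge2\int_0^sT(q)\,\dd q/q=\int V\dd\omega_s$. Jensen's
inequality with respect to $\omega_s$ gives
$N\int V\dd\omega_s\ge(p+1)\log s-\log\int_0^\infty\lambda^p\e^{-NV}\dd\lambda$,
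and $p$ may be arbitrarily large.}
Consider the signed measure of mass $t$
\begin{equation}
\sigma=\int_0^r\omega_s\,\dd T(s)+(t-T(r))\,\omega_r .
\end{equation}
Its first part has density $O(\sqrt{(4r-\lambda)/\lambda})$, so $|\sigma|$ has
finite energy. By (\ref{abel}) and Fubini's theorem,
\begin{equation}
V(\lambda)-2\int\log|\lambda-\lambda'|\,\dd\sigma(\lambda')
={\rm const}+2\int_r^\infty(T(q)-t)\,\kappa(\lambda,q)\,\dd q ,
\label{eff}
\end{equation}
and the last integral vanishes for $\lambda\le4r$.

In case (i), continuity and $T(0)=0$ force $T$ to increase from $0$ to $t$ on
$[0,r]$ and to exceed $t$ beyond $r$. Thus $\sigma\ge0$, the last integral in
(\ref{eff}) is non-negative, and $\sigma=t\mu$ by (F3).

In case (ii), $t\mu-\sigma$ has mass zero. By (F3) and (\ref{eff}) its
logarithmic potential is constant on $[0,4r]$ up to a set of zero capacity. Its
energy is therefore zero, and $\sigma=t\mu$ by (F2). Positivity of $\sigma$ just
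below $4r$ now requires $T(r)\le t$, while the inequality in (F3) just above
$4r$ requires $T(r)\ge t$.

In both cases $T(r)=t$ and $t\mu=\int_0^r\omega_s\,\dd T(s)$. Since
$\int\dd\omega_s(\lambda)/(\lambda+m^2)=1/(m\sqrt{m^2+4s})$,
\[
u(t)=\lim_{m\downarrow0}\int_0^r\frac{2\,\dd T(s)}{\sqrt{m^2+4s}}
=\int_0^r\frac{\dd T(s)}{\sqrt s} .
\]
This completes the proof of Theorem 1.

\subsection{Universal correlations}

The $s$-point correlation function of the eigenvalues in (\ref{Z}) is
$\det_{a,b\le s}K^{(\alpha)}_N(\lambda_a,\lambda_b)$, where
\begin{equation}
K^{(\alpha)}_n(\lambda,\lambda')=(\lambda\lambda')^{\alpha/2}
\e^{-\frac N2(V(\lambda)+V(\lambda'))}
\sum_{i=0}^{n-1}\frac{P_i^{(\alpha)}(\lambda)P_i^{(\alpha)}(\lambda')}
{h_i^{(\alpha)}} .
\end{equation}
We show that in the setting of Theorem 1(a), if $u=u(t)>0$, then
\begin{equation}
\frac1{N^2}K^{(\alpha)}_n\Big(\frac x{N^2},\frac y{N^2}\Big)\longrightarrow
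\frac u2\,\frac{\sqrt x\,J_{\alpha+1}(u\sqrt x)J_\alpha(u\sqrt y)
-\sqrt y\,J_{\alpha+1}(u\sqrt y)J_\alpha(u\sqrt x)}{x-y}
\label{Bessel}
\end{equation}
uniformly for $x,y$ in compact subsets of $(0,\infty)$.

Adding a constant to $V$ does not change the kernel, so let $V(0)=0$. In the
microscopic variable the weight is
$\dd\tau=x^\alpha\e^{-NV(x/N^2)}\dd x$, and its exponential factor tends to $1$
uniformly on bounded sets. The left side of (\ref{Bessel}) is the reproducing
kernel ${\cal K}(x,y)$ of the polynomials of degree $<n$ in $L^2(\tau)$,
multiplied by the square roots of the weight at $x$ and $y$. Put
\[
p_0(x)=P_n^{(\alpha)}(x/N^2),\qquad p_1(x)=P_{n-1}^{(\alpha+1)}(x/N^2),\qquad
p_2(x)=P_{n-1}^{(\alpha+2)}(x/N^2).
\]
By Theorem 1, $p_j(x)\to F_{\alpha+j}(cx)$ with $c=u^2/4$.

Since $p_1$ is orthogonal in $L^2(\tau)$ to $x,\dots,x^{n-1}$, every polynomial
$q$ of degree $<n$ satisfies
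\begin{equation}
\int p_1\,q\,\dd\tau=A\,q(0),\qquad A=\int p_1\,\dd\tau=\int p_1^2\,\dd\tau .
\label{rep}
\end{equation}
In other words ${\cal K}(x,0)=p_1(x)/A$. The polynomials $p_0$ and $xp_1$ are
independent, have degree $n$, and are orthogonal to all degrees $\le n-2$. They
therefore span the same space as the orthogonal polynomials of degrees $n$ and
$n-1$. The Christoffel--Darboux formula, with its constant fixed at $y=0$, thus
reads
\begin{equation}
{\cal K}(x,y)=\frac1A\;\frac{x\,p_1(x)\,p_0(y)-y\,p_1(y)\,p_0(x)}{x-y} .
\label{CD}
\end{equation}

Only the limit of $A$ remains to be found. By (\ref{rep}), the polynomial
$(p_1-p_0)/x$ of degree $n-1$ is orthogonal to all lower degrees with respect to
$x^2\dd\tau$. Hence
\[
p_1-p_0=\gamma\,x\,p_2,\qquad
\gamma=p_1'(0)-p_0'(0)\to\frac c{(\alpha+1)(\alpha+2)}>0 .
\]
Integrating this identity against $p_2\,\dd\tau$ gives
$\gamma\int xp_2^2\,\dd\tau=\int p_1p_2\,\dd\tau=A$. The Cauchy--Schwarz
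inequality then yields, for every $R>0$,
\[
\Big|A-\int_0^Rp_1p_2\,\dd\tau\Big|
\le\Big(\int p_1^2\,\dd\tau\Big)^{1/2}
\Big(\frac1R\int xp_2^2\,\dd\tau\Big)^{1/2}=\frac A{\sqrt{\gamma R}} .
\]
Letting first $N\to\infty$ and then $R\to\infty$, we conclude that
\begin{equation}
A\to\int_0^\infty F_{\alpha+1}(cx)F_{\alpha+2}(cx)\,x^\alpha\,\dd x
=\frac{\Gamma(\alpha+1)\Gamma(\alpha+2)}{c^{\alpha+1}} .
\label{A}
\end{equation}
Here we substituted $z=2\sqrt{cx}$ and used the Weber--Schafheitlin integral
\cite[\S13.41]{Wat}
\[
\int_0^\infty J_{\alpha+1}(z)J_{\alpha+2}(z)\,\frac{\dd z}{z^2}
=\frac1{4(\alpha+1)(\alpha+2)},\qquad\alpha>-1 .
\]
Inserting (\ref{A}) and the limits of $p_0$ and $p_1$ into (\ref{CD}) proves
(\ref{Bessel}). The diagonal $x=y$ is included, because the $p_j$ converge as
entire functions.

All microscopic correlation functions therefore depend on $V$ only through
$u=u(1)$, provided it is non-zero. In particular, the microscopic density in the
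variable $\zeta=\pm N\sqrt\lambda$ is
\begin{equation}
\rho_{\rm S}(\zeta)=\lim_{N\to\infty}\frac{|\zeta|}{N^2}
K_N^{(\alpha)}\Big(\frac{\zeta^2}{N^2},\frac{\zeta^2}{N^2}\Big)
=\frac{u^2}4\,|\zeta|\,
\big(J_\alpha^2-J_{\alpha+1}J_{\alpha-1}\big)(u|\zeta|).
\end{equation}
If the symmetric law of $z=\pm\sqrt\lambda$ under $\mu_1$ has a density $\rho$
continuous at the origin, then (\ref{u}) is exactly (\ref{BC}), and
$u=2\pi\rho(0)$.

\section{Unitary ensembles}

The model proposed for three-dimensional gauge theories \cite{VZ} is an integral
over hermitian $N\times N$ matrices,
\begin{equation}
Z=\int\dd M\,|\det M|^{2\alpha}\,\e^{-\frac N2{\rm tr}\,V(M^2)} .
\label{Z2}
\end{equation}
We keep the function $V$ of section 2. The even potential
$\sum_kg_k\lambda^{2k}/2k$ of ref.~\cite{ADMN} is then $\frac12V(\lambda^2)$. Let
$\hat P_n$ be the orthogonal polynomials for the weight
$|\lambda|^{2\alpha}\e^{-NV(\lambda^2)/2}$ on the real line, normalized by
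$\hat P_{2n}(0)=\hat P_{2n+1}'(0)=1$, and let $\hat h_n$ be their squared norms.

\subsection{Asymptotics of orthogonal polynomials}

\begin{quote}
{\bf Theorem 2}: {\it Let $V$ satisfy (\ref{V}), let $\alpha>-\frac12$ and $t>0$,
and put $v=u(t)/2$. As $N\to\infty$ with $2n/N\to t$,
\begin{align}
\hat P_{2n}\Big(\frac xN\Big)&\longrightarrow
\Gamma(\alpha+\tfrac12)\,\frac{J_{\alpha-\frac12}(vx)}{(vx/2)^{\alpha-\frac12}},\\
N\hat P_{2n+1}\Big(\frac xN\Big)&\longrightarrow
x\,\Gamma(\alpha+\tfrac32)\,\frac{J_{\alpha+\frac12}(vx)}{(vx/2)^{\alpha+\frac12}}
\end{align}
uniformly for $x$ in compact subsets of $\mathbb C$. Under the hypotheses of
Theorem 1(b), $v=\int_0^t\dd t'/(2\sqrt{r(t')})$.}
\end{quote}

A footnote in ref.~\cite{ADMN} points out that this is the half-integer analogue
of Theorem 1. Since we have proved Theorem 1 for real $\alpha$, it is a
corollary. Substituting $\lambda^2$ as the variable in the orthogonality
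relations gives the classical identities
\begin{equation}
\hat P_{2n}(\lambda)=P_n^{(\alpha-\frac12)}(\lambda^2),\qquad
\hat P_{2n+1}(\lambda)=\lambda\,P_n^{(\alpha+\frac12)}(\lambda^2),
\label{square}
\end{equation}
together with $\hat h_{2n}=h_n^{(\alpha-1/2)}$ and
$\hat h_{2n+1}=h_n^{(\alpha+1/2)}$. On the right sides the parameter $N$ is
replaced by $N'=N/2$. Now $n/N'\to t$ and $(x/N)^2=(x^2/4)/N'^2$, so Theorem 2 is
Theorem 1 evaluated at $x^2/4$.

\subsection{Universal correlations}

The correlation functions of (\ref{Z2}) are determinants of the kernel
\[
\hat K_N(\lambda,\lambda')=|\lambda\lambda'|^\alpha
\e^{-\frac N4(V(\lambda^2)+V(\lambda'^2))}
\sum_{i=0}^{N-1}\frac{\hat P_i(\lambda)\hat P_i(\lambda')}{\hat h_i} .
\]
Separating even and odd $i$ and using (\ref{square}), again with $N'$ in the
weight, we get
\[
\hat K_N(\lambda,\lambda')=\sqrt{|\lambda\lambda'|}\,
\Big[K^{(\alpha-\frac12)}_{\lceil N/2\rceil}(\lambda^2,\lambda'^2)
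+{\rm sgn}(\lambda\lambda')\,
K^{(\alpha+\frac12)}_{\lfloor N/2\rfloor}(\lambda^2,\lambda'^2)\Big].
\]
Suppose that $v=u(1)/2>0$. Write $a(x)=J_{\alpha-1/2}(v|x|)$ and
$b(x)={\rm sgn}(x)J_{\alpha+1/2}(v|x|)$. We apply (\ref{Bessel}) to both terms, and
in the second we use
$zJ_{\alpha+3/2}(z)=(2\alpha+1)J_{\alpha+1/2}(z)-zJ_{\alpha-1/2}(z)$. Their
contributions to the limit of $N^{-1}\hat K_N(x/N,y/N)$ are
$\frac v2\sqrt{|xy|}/(x^2-y^2)$ times
\[
x\,b(x)a(y)-y\,a(x)b(y)\qquad\mbox{and}\qquad y\,b(x)a(y)-x\,a(x)b(y),
\]
respectively. The sum has the factor $x+y$, and so
\begin{equation}
\frac1N\hat K_N\Big(\frac xN,\frac yN\Big)\longrightarrow
\frac v2\sqrt{|xy|}\;\frac{b(x)a(y)-a(x)b(y)}{x-y}
\end{equation}
uniformly for $x,y$ in compact subsets of $\mathbb R\setminus\{0\}$. This is the
generalized sine kernel of ref.~\cite{ADMN}. For $\alpha=0$ it reduces to
$\sin(v(x-y))/(\pi(x-y))$.

\section{Conclusion and outlook}

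Both theorems of ref.~\cite{ADMN}, and the kernels derived from them, follow from
the identity (\ref{key}) and the weak convergence of the eigenvalue distribution.
The identity also displays the reason for universality. The factor $\alpha+k+1$
on its left side comes from the determinant and from level repulsion, and it
builds the Bessel series. The potential appears only on the right side, in an
average that a fixed number of eigenvalues cannot affect in the limit. For this
reason the number of intervals in the spectrum, and its behavior away from the
origin, play no part in the proof of convergence.

The argument has limits. It gives no rate of convergence, and on the whole line
it needs an even potential, as does ref.~\cite{ADMN}. For analytic potentials
with $\rho(0)>0$, the Riemann--Hilbert method gives a rate and does not need
evenness \cite{KV}. When $u(t)=0$, Theorem 1 says only that the limit on the scale
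$N^{-2}$ is trivial. Since (\ref{key}) is exact, one may ask whether finer control
of its right side would also give the multicritical limits. We have not pursued
this.

\end{document}
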